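# Bending the Subspace: Nested Nonexpansive Embeddings of Near-Optimal Dimension for Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Random embeddings let Bayesian optimization search a small box instead of a $D$-dimensional one when only $k$ input dimensions matter. The BAxUS embedding maximizes the worst-case probability of containing an optimum among sparse linear embeddings. However, for large $D$ it needs a target dimensionality of order $k^2/\delta$ to fail with probability at most $\delta$. This paper proposes piecewise linear embeddings that, like BAxUS, are nested, map a box into the input box, and do not increase distances. Target dimensionality $2.11k+\log_2\log_2(1/\delta)+2$ suffices, and $O(k+\log\log D)$ suffices for success with certainty. We prove lower bounds that match up to a constant factor and show that no linear embedding, on any domain, attains these guarantees. We also determine the optimal failure probability, up to constants, when each input dimension may depend on a fixed number of target dimensions.

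## 1 Introduction

Expensive black-box functions in engineering design and hyperparameter tuning often have hundreds of parameters, few of which affect the objective. A common approach runs Bayesian optimization (BO) in a low-dimensional target space that is mapped randomly into the input space. This can only work if the image of the target space contains an optimum.

Papenmeier, Nardi, and Poloczek [1] computed the worst-case probability of this event for their BAxUS embedding and proved that no sparse embedding matrix does better. Their embedding fails as soon as two of the $k$ active dimensions share a target dimension, so the target dimensionality must be quadratic in $k$. For $k=20$ and large $D$, a success probability near $0.8$ takes about a thousand target dimensions.

We remove this bottleneck while keeping three properties of BAxUS: the target space is a box, the map is 1-Lipschitz, and observations survive when the target space grows. Our contributions are:

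1. We introduce the *switched embedding* and compute its worst-case success probability exactly. The formula contains Theorem 1 of [1] as a special case, and the failure probability decays doubly exponentially in the target dimensionality.
2. We determine the least target dimensionality of any 1-Lipschitz embedding up to a constant factor, for all $D$, $k$, and $\delta\le 1/2$.
3. We show that the median of $s$ BAxUS embeddings has the optimal order of failure probability among embeddings that read $s$ target dimensions per input dimension. The required dimensionality has order $k^2$ for $s=1$, order $k^{3/2}$ for $s=2$, and order $k$ for $s\geq3$.
4. We prove that these gains require non-smooth maps. BAxUS is optimal among all 1-Lipschitz embeddings that are differentiable at the origin. Even on arbitrary domains, linear embeddings need $(3-o(1))k$ dimensions.

Section 2 covers the setting and earlier work. Section 3 presents the embeddings and their guarantees, Section 4 compares them with smooth and linear embeddings, and Section 5 discusses limitations. The proofs are in Appendix A.

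## 2 Background

We minimize a function $f$ on $\mathcal X=[-1,1]^D$. As in the analysis of [1], $f$ depends only on an unknown set $A\subseteq[D]=\{1,\dots,D\}$ of *active dimensions*. We write $k=|A|\ge2$ for the effective dimensionality, called $d_e$ in [1]. The *target space* is $\mathcal Y=[-1,1]^d$.

**Sparse embeddings.** HeSBO [2] sets each input dimension to a signed copy of one random target dimension. BAxUS [1] balances this assignment. It fixes a partition of $D$ positions into $d$ *bins* of sizes $\beta_{\rm small}=\lfloor D/d\rfloor$ and $\beta_{\rm large}=\lceil D/d\rceil$, and places the input dimensions by a uniformly random permutation. With random signs, this defines a matrix $S^\intercal\in\{0,\pm1\}^{D\times d}$. By [1, Theorem 1], the active dimensions land in distinct bins with probability

$$
p_B(D,d,k)=\binom Dk^{-1}\sum_{i=0}^{k}\binom{d(1+\beta_{\rm small})-D}{i}\binom{D-d\beta_{\rm small}}{k-i}\beta_{\rm small}^{\,i}\,\beta_{\rm large}^{\,k-i}.
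$$

Bounce [3] extends the construction to mixed spaces.

**General linear embeddings.** REMBO [4] uses a Gaussian matrix and clips points that leave $\mathcal X$. ALEBO [5] searches the polytope in which a subspace meets $\mathcal X$. Cartis et al. [6] analyze repeated Gaussian embeddings under bound constraints, and Qian et al. [7] select the target dimensionality during the run.

By polarity, whether a subspace reaches the faces of $\mathcal X$ is a question about faces of centrally symmetric polytopes. The neighborly polytopes of [8, 9] give subspaces of dimension $O(k\log(eD/k))$ that always contain an optimum. Hashing the input dimensions first gives dimension $O(k\log(k/\delta))$ with failure probability $\delta$. These constructions replace the target box by a polytope. A volume argument of Barvinok and Novik [10] shows that, for large $D$, the failure probability of a subspace decays at most exponentially in $d$.

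**Hashing.** Our constructions build on classical ideas. Trying many hash functions until one is injective is the standard construction of perfect hash families [11], which DeVore et al. [12] applied to functions of few variables. Running several embeddings was proposed in [4, 6]. We join exponentially many embeddings into one 1-Lipschitz map, and the matching lower bound adapts an argument of Kleitman and Spencer [13].

The median of several hash tables is the count-sketch estimator [14]. Storing a value in most of its cells appears in [15], and the analysis through Hall's theorem follows work on cuckoo hashing [16]. Retrieval structures [17] solve a related discrete problem without a Lipschitz constraint.

## 3 Nested nonexpansive embeddings

Some regularity requirement is needed, since a space-filling curve contains every optimum. We impose one that BAxUS already satisfies.

**Definition 1 (Nonexpansive embedding).** A map $\Phi:\mathcal Y\to\mathcal X$ is a *nonexpansive embedding* if $\|\Phi(y)-\Phi(y')\|_\infty\le\|y-y'\|_\infty$ for all $y,y'$. It is *$s$-sparse* if each coordinate $\Phi_i$ depends on at most $s$ target dimensions.

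Every affine map from $\mathcal Y$ into $\mathcal X$ is nonexpansive, and BAxUS is 1-sparse. For nonexpansive $\Phi$, the Lipschitz constant of $f\circ\Phi$ in the maximum norm is at most that of $f$.

**Definition 2 (Success).** An embedding *succeeds on $A$* if $y\mapsto(\Phi_i(y))_{i\in A}$ maps $\mathcal Y$ onto $[-1,1]^A$. The *worst-case success probability* of a random embedding is
$$p(\Phi)=\min_{|A|=k}\mathbb P(\Phi\text{ succeeds on }A).$$

Success means that the image contains a minimizer of every continuous function of the dimensions in $A$. For sparse embedding matrices, this is exactly the event $Y^*$ of [1].

### 3.1 The switched embedding

Let $d=m+r$ and write a target point as $(y,w)\in[-1,1]^m\times[-1,1]^r$. For each $v\in\{\pm1\}^r$, draw an independent BAxUS matrix $S_v^\intercal$ with $m$ bins. The *switched embedding* is

$$
\Phi(y,w)=\operatorname{clip}_{\rho(w)}\big(S_{\operatorname{sgn}w}^\intercal\,y\big),\qquad \rho(w)=\min_j|w_j|.
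$$

Here $\operatorname{clip}_\rho$ projects each coordinate onto $[-\rho,\rho]$. We set $\operatorname{sgn}0=1$, and $\rho=1$ if $r=0$. The orthant of $w$ selects a matrix, and clipping joins the orthants continuously. A matrix need only be sampled when its orthant is first visited.

The family is nested in both parameters. To increase $m$, split the same bins in every matrix and copy the corresponding coordinates of past observations, as in [1]. To increase $r$, append $w_{r+1}=1$ to past observations and draw fresh matrices for the orthants with $w_{r+1}<0$. Neither step moves an observed point in $\mathcal X$.

**Theorem 1 (Worst-case success probability of the switched embedding).** *Let $k\le m\le D$ and $r\ge0$. The switched embedding is nonexpansive, and*

$$
p(\Phi)=1-\big(1-p_B(D,m,k)\big)^{2^r}.
$$

The case $r=0$ is Theorem 1 of [1]. Each additional switch dimension squares the failure probability.

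**Corollary 1.** *Let $\kappa=2/3+\log_2e<2.11$ and $m=\lceil4k/3\rceil\le d\le D$. Then*

$$
1-p(\Phi)\le\exp\big(-2^{\,d-\kappa k-1}\big).
$$

For $k=20$, a target dimensionality of $48$ gives a failure probability below $10^{-12}$, however large $D$ is. The next theorem shows that the doubly exponential rate is optimal. It also covers success with certainty, for which BAxUS needs $d=D$.

**Theorem 2 (Optimal target dimensionality).** *Let $2\le k\le D$, $0\le\delta\le1/2$, and $M=\min\{1/\delta,\,D-k+2\}$, where $1/0=\infty$. Let $d^*$ be the least target dimensionality of a random nonexpansive embedding with $p(\Phi)\ge1-\delta$. Then*

$$
k-3\;\le\; d^*-\log_2\log_2M\;\le\;\kappa k+\log_2k+2.
$$

Since also $d^*\geq k$, we obtain $d^*=\Theta(k+\log\log M)$.

### 3.2 The median embedding

In the switched embedding, an input dimension can depend on all target dimensions. We now keep the embedding sparse.

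Divide the target dimensions into $s$ *layers* of size $m=\lfloor d/s\rfloor$, ignoring any remainder. Draw independent BAxUS bin assignments $h_1,\dots,h_s:[D]\to[m]$ and random signs $\sigma_i$. The *median embedding* is

$$
\Phi_i(y)=\sigma_i\operatorname{med}\big(y_{1,h_1(i)},\dots,y_{s,h_s(i)}\big),
$$

where $\operatorname{med}$ is the $\lceil s/2\rceil$-th smallest entry. It is $s$-sparse, and it is nonexpansive because order statistics are. Splitting bins within each layer makes the family nested. For $s=1$ it is BAxUS. Define

$$
\varphi_s=k^2/d^s\quad(s\ne2),\qquad\varphi_2=k^3/d^2.
$$

**Theorem 3 (Optimality of the median embedding).** *For every $s\ge1$ there is a constant $C_s$ such that the following hold.*

*(a) If $C_sk\le d\le D$, the median embedding satisfies $1-p(\Phi)\le C_s\varphi_s$.*

*(b) If $d\ge\max\{k,s\}$ and $D\ge C_sd^s$, every random $s$-sparse nonexpansive embedding satisfies $1-p(\Phi)\ge\min\{1,\varphi_s\}/C_s$.*

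*(c) Fix $\gamma>0$. If $(6+\gamma)k\le d\le D$, $k\to\infty$, and $D/k\to\infty$, the median embedding with $s=3$ satisfies $1-p(\Phi)=O_\gamma(1/k)$.*

Thus three is the least sparsity that permits a target dimensionality linear in $k$.

## 4 Comparison with smooth and linear embeddings

Both constructions have kinks. We show that neither smooth nonexpansive maps nor linear maps can replace them. To allow any target domain, we say that an affine subspace $E\subseteq\mathbb R^D$ succeeds on $A$ if $E\cap\mathcal X$ projects onto $[-1,1]^A$. We define $p(E)$ as before.

**Theorem 4 (Limits of smooth and linear embeddings).**

*(a) Let $k\le d\le D$. Every random nonexpansive embedding that is differentiable at the origin satisfies $p(\Phi)\le p_B(D,d,k)$.*

*(b) Every random affine subspace of dimension $d$ satisfies $1-p(E)\ge4^{-d-1}-1/D$.*

*(c) Fix $\gamma\in(0,1)$. If $d\le(3-\gamma)k$ and $D\ge k^2$, then $p(E)\to0$ as $k\to\infty$, uniformly over random affine subspaces of dimension $d$.*

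Part (a) extends the optimality statement [1, Corollary 2] from sparse matrices to all differentiable nonexpansive maps. Part (b) is essentially the bound of [10] and is included for comparison. By part (c) and Corollary 1, at $d=\lceil2.11k\rceil$ and $D\geq k^2$ the success probability tends to one for the switched embedding and to zero for every linear embedding.

The table summarizes the results for small $\delta$ and sufficiently large $D$.

| Class of embeddings | Least $d$ for failure probability $\delta$ |
|---|---|
| BAxUS, or any differentiable nonexpansive map | $\Theta(k^2/\delta)$ |
| 2-sparse nonexpansive | $\Theta\big((k^3/\delta)^{1/2}\big)$ |
| $s$-sparse nonexpansive, $s\ge3$ | $\Theta_s\big(k+(k^2/\delta)^{1/s}\big)$ |
| Affine, any domain | at least $\max\{(3-o(1))k,\ \tfrac12\log_2(1/\delta)-2\}$ |
| All nonexpansive | $\log_2\log_2(1/\delta)$ plus a term in $[k-3,\ 2.11k+2]$ |

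## 5 Discussion

A box-shaped target space, nestedness, and a Lipschitz constant of one are compatible with a target dimensionality linear in $k$. The quadratic cost of BAxUS comes from its differentiability, and a median of three already removes it.

The optimal coefficient of $k$ remains open between $1$ and $2.11$. Like the theorem of [1], our guarantees concern axis-aligned active subspaces and the presence of an optimum in the image. They do not bound regret. The new maps are generally not injective, and their kinks may affect a Gaussian process surrogate. We have not evaluated them experimentally.

## Appendix A. Theoretical foundation for nonexpansive embeddings

A minimum over $A$ is at most an average. Hence, to bound $p$ from above, it suffices to fix a realization of the embedding and bound the fraction of $k$-sets on which it succeeds. We use this throughout, together with two lemmas.

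**Lemma 1 (Colorings).** *Color $[D]$ with $N$ colors, and let $q$ be the fraction of $k$-sets whose elements have distinct colors.*

*(i) If $k\le N\le D$, then $q\le p_B(D,N,k)$. Moreover, $p_B(D,N,k)\ge\prod_{i=0}^{k-1}(1-i/N)$.*

*(ii) If $D\ge2N$, then $q\le\exp(-k^2/(8N))$.*

*(iii) In all cases, $1-q\ge1/N-1/D$.*

*Proof.* The first claim of (i) is [1, Corollary 2]: balanced color classes maximize $q$. Averaging it over independent uniform colors gives the second claim.

For (ii), we may assume $k\le N$. Maclaurin's inequality and $1-i/N\le(1-i/(2N))^2$ give

$$
q\le\frac{\binom Nk(D/N)^k}{\binom Dk}=\prod_{i=0}^{k-1}\frac{1-i/N}{1-i/D}\le\prod_{i=0}^{k-1}\Big(1-\frac{i}{2N}\Big)\le e^{-k^2/(8N)}.
$$

For (iii), let $n_c$ be the class sizes. Two distinct random elements share a color with probability at least $\sum_cn_c(n_c-1)/D^2\ge1/N-1/D$. ∎

**Lemma 2 (Boolean shadow).** *For each coordinate $\Phi_i$ of a nonexpansive embedding, there is a function $b_i:\{\pm1\}^d\to\{\pm1\}$ with $b_i(\operatorname{sgn}y)=\Phi_i(y)$ whenever $|\Phi_i(y)|=1$. If $\Phi_i$ depends only on the dimensions in $J$, then $b_i$ can be chosen to depend only on $J$.*

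*Proof.* If $\Phi_i(y)=1$ and $\Phi_i(y')=-1$, then $|y_j-y'_j|=2$ for some $j\in J$. The sign patterns of $y$ and $y'$ on $J$ therefore differ, so the prescribed values never conflict. ∎

### A.1 Proof of Theorem 1 and Corollary 1

We first check that $\Phi$ is nonexpansive. On a fixed orthant of $w$, each coordinate has the form $\operatorname{med}(-\rho(w),\pm y_j,\rho(w))$, which is 1-Lipschitz. If $\operatorname{sgn}w_j\ne\operatorname{sgn}w'_j$ for some $j$, then

$$
|\Phi_i(y,w)-\Phi_i(y',w')|\le\rho(w)+\rho(w')\le|w_j|+|w'_j|=|w_j-w'_j|.
$$

Suppose some $S_v^\intercal$ puts the active dimensions in distinct bins. Since $\Phi(y,v)=S_v^\intercal y$, the embedding succeeds. If no matrix does so, every point of the image has two active coordinates of equal absolute value, and the embedding fails. Independence of the $2^r$ matrices proves Theorem 1.

For the corollary, we use Lemma 1(i) and the fact that $\ln(1-3t/4)$ is decreasing:

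$$
\ln p_B(D,m,k)\ge\sum_{i=0}^{k-1}\ln\Big(1-\frac{3i}{4k}\Big)\ge k\int_0^1\ln\Big(1-\frac{3t}4\Big)dt=k\Big(\frac{\ln4}{3}-1\Big).
$$

Since $r\ge d-4k/3-1$, we get $2^rp_B\ge2^{d-\kappa k-1}$. The claim follows from $1-p_B\le e^{-p_B}$. ∎

### A.2 Proof of Theorem 2

Let $n=D-k+2$.

**Upper bound.** Take $d=\lceil\kappa k+1+\log_2(k\ln M)\rceil$. This is at least $\lceil4k/3\rceil$ and at most the claimed bound on $d^*$. If $d>D$, the identity map suffices. Otherwise Corollary 1 gives failure probability at most $M^{-k}$, which settles the case $M=1/\delta$.

If $M=n$, the expected number of sets on which $\Phi$ fails is at most $\binom Dkn^{-k}\le(n-1)^kn^{-k}<1$. Some realization therefore succeeds on every set.

**Lower bound.** We have $d\ge k$, because a Lipschitz image of a lower-dimensional cube has measure zero in $[-1,1]^k$.

Fix $\Phi$. Draw $A$ by choosing a uniform $(k-2)$-set $T$ and then two of the remaining $n$ dimensions. Given $T$, the pigeonhole principle provides $\tau\in\{\pm1\}^T$ such that

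$$
V=\{v\in\{\pm1\}^d:b_i(v)=\tau_i\text{ for all }i\in T\}
$$

has at most $2^{d-k+2}$ elements. Color each $i\notin T$ by the restriction of $b_i$ to $V$. This uses at most $N=2^{2^{d-k+2}}$ colors.

If $i$ and $i'$ share a color, no $y$ satisfies $\Phi_T(y)=\tau$, $\Phi_i(y)=1$, and $\Phi_{i'}(y)=-1$. Indeed, $\operatorname{sgn}y$ would be a point of $V$ at which $b_i$ and $b_{i'}$ differ. Lemma 1(iii), applied to pairs, yields $\delta\ge1/N-1/n$. Hence $M\le2N$, and

$$\log_2M\le1+2^{d-k+2}\le2^{d-k+3}.\qquad∎$$

### A.3 Proof of Theorem 3(a) and (c)

The signs $\sigma_i$ do not affect success, so we set them to one. Expose the positions of the active dimensions in each layer one at a time. Conditionally on the past, the next one lands in a specified, already occupied bin with probability at most

$$
\frac{\lceil D/m\rceil-1}{D-k}\le\lambda:=\frac{D}{m(D-k)}\le\frac2m, \tag{1}
$$

where we used $D\ge2k$. Let $z\in[-1,1]^A$ be the point to be reached.

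**First case ($s\le2$).** Here $\operatorname{med}$ is the minimum. Suppose every active dimension $i$ has a bin that it shares with no other active dimension. Setting this bin to $z_i$ and all remaining bins to $1$ reaches $z$. By (1), the supposition fails with probability at most $k(2k/m)^s=O(\varphi_s)$.

**Second case ($s\ge3$).** For $T\subseteq A$, let $\Gamma(T)$ be the set of bins, over all layers, that contain an element of $T$. Let $\Delta(T)=s|T|-|\Gamma(T)|$. We claim that $\Phi$ succeeds if

$$
\Delta(T)\le|T|+s-3\qquad\text{for all }T\subseteq A\text{ with }|T|\ge2. \tag{2}
$$

Put $u=\lceil s/2\rceil\geq2$ and $q=s-u+1$. If $q$ of the $s$ entries equal $z_i$, then so does their median. Define the deficiency

$$
g(T)=q|T|-|\Gamma(T)|=\Delta(T)-(u-1)|T|.
$$

It is nonpositive for $|T|\le1$. For $|T|\ge2$, condition (2) gives $g(T)\le s-3-2(u-2)$, which is $0$ for odd $s$ and $1$ for even $s$.

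If $g\le0$ everywhere, Hall's theorem assigns to each $i\in A$ a set of $q$ of its bins, with these sets disjoint. We set the bins assigned to $i$ to $z_i$, which reaches $z$.

Otherwise $s=2u$ and $\max g=1$. Since $g$ is supermodular, its maximizers are closed under intersection. Let $T_0$ be the smallest maximizer. It is nonempty because $g(\emptyset)=0$. Choose $i_0\in T_0$ with the least value $z_{i_0}$, and lower its demand from $q$ to $q-1=u$ bins. Every maximizer contains $i_0$, so Hall's condition now holds, and we set the assigned bins as before.

Every $i\ne i_0$ then has median $z_i$. The members of $T_0$ receive $q|T_0|-1=|\Gamma(T_0)|$ bins, which is all of $\Gamma(T_0)$. Hence all entries of $i_0$ are at least $z_{i_0}$, and at least $u$ of them equal $z_{i_0}$. Its median is $z_{i_0}$, which proves the claim.

For $|T|=t$, the number $\Delta(T)$ counts those of the $st$ exposures of $T$ that land in an already occupied bin. By (1), each does so with conditional probability at most $2t/m$. Thus (2) fails with probability at most

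$$
\sum_{t=2}^k\binom kt2^{st}\Big(\frac{2t}m\Big)^{t+s-2}\le\sum_{t\ge2}\Big(\frac{2^{s+1}ek}m\Big)^t\Big(\frac{2t}m\Big)^{s-2}.
$$

For $m\ge2^{s+2}ek$, this is $O_s(k^2/m^s)$, which proves (a).

**The constant for $s=3$.** We use the standard count of bicyclic subgraphs [18, Chapter 5]. Join each active dimension to its three bins. If (2) fails for $T$, the subgraph on $T\cup\Gamma(T)$ has more edges than vertices. It then contains two cycles that share a vertex or a path, or are joined by a path. In each case it contains a path with two extra edges, each joining an end of the path to a vertex on the path.

Consider such a configuration with $t$ active dimensions. There are at most $k^t$ choices for these dimensions, four for the types of the two ends, and $(2t+1)^2$ for the extra edges. Consecutive bins on the path lie in different layers, which leaves at most $3\cdot2^t$ choices of layers.

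The configuration prescribes $\#\text{edges}-\#\text{bins}=t+1$ coincidences, so by (1) it occurs with probability at most $\lambda^{t+1}$. Therefore

$$
1-p(\Phi)\le12\lambda\sum_{t\ge2}(2t+1)^2(2k\lambda)^t.
$$

Under the assumptions of (c), $2k\lambda\le6/(6+\gamma)+o(1)$, so the bound is $O_\gamma(1/k)$. ∎

### A.4 Proof of Theorem 3(b)

Color each input dimension by its Boolean shadow $b_i$. By Lemma 2, there are at most $N=2^{2^s}d^s$ colors. Two dimensions of the same color cannot take the values $(1,-1)$. For $D\ge2N$, Lemma 1(ii) gives failure probability at least $1-\exp(-k^2/(8N))$. This proves the claim unless $s=2$ and $k\ge3$, which we now assume.

**An obstruction on three dimensions.** Regard each $\Phi_i$ as a function of exactly two variables, adding dummy variables if needed. Call $i$ *pinned* if there are a variable $j$ and a sign $\eta_i$ such that $y_j=\eta_i\Phi_i(y)$ whenever $|\Phi_i(y)|=1$.

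If $i$ is not pinned, then for each of its variables $a$ there is a sign $\sigma$ such that

$$
\Phi_i(y)=\sigma\quad\Longrightarrow\quad|y_a|=1. \tag{3}
$$

Otherwise there are points $y^\pm$ with $\Phi_i(y^\pm)=\pm1$ and $|y_a^\pm|<1$. Let $j$ be the other variable. Any $y$ with $\Phi_i(y)=-1$ differs from $y^+$ by $2$ in one of the two variables, necessarily in $j$. So $y_j=-y_j^+\in\{\pm1\}$. Likewise, $\Phi_i(y)=1$ forces $y_j=-y^-_j=y_j^+$. Then $i$ is pinned, a contradiction.

For unpinned $i$, call its two variables its *tail* and its *head*. For pinned $i$, let both be the pinning variable. Suppose $i,i',i''$ are distinct and either all pinned or all unpinned, that $i'$ has the same tail as $i$, and that $i''$ has the same head as $i$. Then $\Phi$ fails on every set containing them:

- In the pinned case, $(\Phi_i,\Phi_{i'})$ never equals $(\eta_i,-\eta_{i'})$.
- In the unpinned case, (3) gives values of $\Phi_{i'}$ and $\Phi_{i''}$ that force both variables of $i$ into $\{\pm1\}$. This leaves at most four values for $\Phi_i$.

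**The probability of the obstruction.** Let $I$ be the larger of the sets of pinned and unpinned dimensions. Put $q=\lfloor D/(8d)\rfloor$ and $\theta=q/D\in[1/(16d),1/(8d)]$. Divide the elements of $I$ with a given tail into *tail classes* of size exactly $q$, leaving fewer than $q$ over. Form *head classes* in the same way. Call a dimension *central* if it belongs to a class of each type. The central dimensions make up a fraction $\pi\ge1/2-2d\theta\ge1/4$ of $[D]$.

Draw $k$ dimensions independently and uniformly, and form three disjoint groups of $\ell=\lfloor k/3\rfloor$ draws. Let $Z$ count the triples, with one draw from each group, in which the second draw is central, the first lies in its tail class, and the third lies in its head class. Then $\mathbb EZ=\pi\Lambda$, where $\Lambda=\ell^3\theta^2$.

Condition on the draws of one counted triple. Triples with the same second draw contribute at most $(1+\ell\theta)^2$ to the conditional expectation of $Z$. The others contribute at most $\ell\theta$, $2\ell^2\theta^2$, and $\Lambda$, according to whether they share two, one, or none of the outer draws. Since $\ell\theta\le1/24$, we obtain $\mathbb EZ^2\le(2+\Lambda)\mathbb EZ$. Hence

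$$
\mathbb P(Z>0)\ge\frac{\pi\Lambda}{2+\Lambda}\ge c\min\{1,\varphi_2\}
$$

for an absolute constant $c>0$.

The draws contain a repetition with probability at most $k^2/D\le\min\{1,\varphi_2\}/C_2$. Conditionally on no repetition, they form a uniform $k$-set. Taking $C_2\ge2/c$ completes the proof. ∎

### A.5 Proof of Theorem 4

**Part (a).** Let $g_i=\nabla\Phi_i(0)$, so that $\|g_i\|_1\le1$. Color $i$ by the first index in the support of $g_i$, or by $1$ if $g_i=0$.

Suppose $\Phi$ succeeds on $A$, and let $i\in A$. The function $\Phi_i$ takes both values $\pm1$ within distance one of the origin, so $\Phi_i(0)=0$. If $\Phi_i(y)=\sigma\in\{\pm1\}$, the Lipschitz bounds from $0$ and from $y$ force $\Phi_i(ty)=t\sigma$ for $t\in[0,1]$. Thus $\langle g_i,y\rangle=\sigma$. It follows that $g_i\neq0$ and that $y_j=\sigma\operatorname{sgn}g_{ij}$ for all $j$ in the support of $g_i$.

Two active dimensions of the same color could therefore not take all four sign patterns. So $A$ has distinct colors, and Lemma 1(i) applies.

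**Part (b).** Replace $E$ by its linear span, of dimension $n\le d+1$. This preserves success, and we may assume $n\ge k$, since otherwise no set succeeds. Write the span as $\{(\langle a_i,y\rangle)_{i\in[D]}:y\in\mathbb R^n\}$. Let $K=\operatorname{conv}\{\pm a_i\}$, with norm $\|\cdot\|_K$. The points $y$ that map into $\mathcal X$ form the polar body $K^\circ$.

Success requires $\|a_i-a_{i'}\|_K=2$ for all distinct active $i,i'$. By comparing volumes, a maximal $2/3$-separated subset of $K$ has at most $4^n$ points. Color $i$ by a point of this set nearest to $a_i$. Vectors of equal color are at distance at most $4/3$, so Lemma 1(iii) gives the claim.

**Part (c).** We keep this notation and write $|\cdot|$ for volume and $B$ for the Euclidean unit ball. We use Milman's theorem [19, Chapter 7]: there is an absolute constant $C\ge1$ such that every symmetric convex body in $\mathbb R^n$ has an invertible linear image $K$ with $|K|=|B|$ for which $K$ and $K^\circ$ are each covered by $C^n$ translates of $B$. We choose coordinates accordingly. The proof refines the volume argument of [10] by adding a supporting functional to each point, as in Minty's parametrization [20].

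Draw $X_1,\dots,X_k$ independently from the uniform distribution $\mu$ on the list $a_1,\dots,a_D$. Call a tuple *good* if, for every sign vector $\sigma$, some $y\in K^\circ$ satisfies $\langle X_i,y\rangle=\sigma_i$ for all $i$. Since $D\ge k^2$, the drawn indices are distinct with probability at least $1/2$. It therefore suffices to show that the $k$-tuple is good with probability $o(1)$. Set

$$
\varepsilon=\gamma/8,\qquad j=\lfloor(1-\varepsilon)k\rfloor,\qquad\beta=k^{-1+\varepsilon},\qquad\xi=\sqrt{\varepsilon/n}.
$$

*Step 1: reduction to caps of small measure.* For a good tuple $X=(X_1,\dots,X_j)$, let $y_X$ be the centroid of the face

$$
G_X=\{y\in K^\circ:\langle X_i,y\rangle=1\text{ for all }i\le j\},
$$

and define the cap $H_X=\{x\in K:1-\langle x,y_X\rangle<2/n\}$.

By the Minkowski–Radon inequality, a nonnegative affine function on a $q$-dimensional convex body is at most $q+1$ times its value at the centroid. As $\dim G_X<n$, we get $\langle x,y\rangle>-1$ for all $x\in H_X$ and $y\in G_X$. In a good $k$-tuple, the last $k-j$ draws must therefore avoid $H_X$.

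Call $X$ *thin* if it is good and $\mu(H_X)\le\beta$, and let $\tau=\mathbb P(X\text{ is thin})$. Then

$$
\mathbb P\big((X_1,\dots,X_k)\text{ is good}\big)\le\tau+(1-\beta)^{k-j}\le\tau+e^{-\varepsilon k^\varepsilon}. \tag{4}
$$

*Step 2: a volume bound.* For good $X$, let $Q=[1/(2j),1/j]^j$ and

$$
P_X=\Big\{\sum_it_iX_i:t\in Q\Big\}\subseteq K,\qquad W_X=y_X+P_X+\xi B.
$$

Goodness gives $\|\sum_it_iX_i\|_K=\|t\|_1$ for all $t\in\mathbb R^j$. An $\ell_1$ ball of radius $2\xi$ in $\mathbb R^j$ has volume at most $(4e\xi/j)^j$. Hence $Q$ contains at least $(8e\xi)^{-j}$ points at pairwise $\ell_1$ distance greater than $2\xi$, and

$$
(8e\xi)^{-j}\xi^n|B|\le|P_X+\xi K|\le C^n|W_X|.
$$

All sets $W_X$ lie in $U=K^\circ+K+B$, and $|U|\le(3C^2)^n|B|$. Thus $|W_X|\ge\omega|U|$, where $\omega=(24eC^3)^{-n}\xi^{n-j}$.

Let $X'$ be an independent copy of $X$, and let $F$ be the event that both are thin and $W_X\cap W_{X'}\ne\emptyset$. The function

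$$\psi(z)=\mathbb E\big[\mathbf 1\{X\text{ thin},\,z\in W_X\}/|W_X|\big]$$

is supported in $U$ and has integral $\tau$. By the Cauchy–Schwarz inequality,

$$
\frac{\tau^2}{|U|}\le\int\psi^2=\mathbb E\Big[\mathbf 1_F\frac{|W_X\cap W_{X'}|}{|W_X|\,|W_{X'}|}\Big]\le\frac{\mathbb P(F)}{\omega|U|}. \tag{5}
$$

*Step 3: intersections are rare.* On $F$, there are $v=\sum_it_iX_i\in P_X$ and $v'=\sum_it'_iX'_i\in P_{X'}$ with $\|(y_X-y_{X'})+(v-v')\|_2\le2\xi$. From $4\langle a,b\rangle\le\|a+b\|_2^2$ we obtain

$$
\xi^2\ge\langle y_X-y_{X'},v-v'\rangle=\sum_it_i\big(1-\langle X_i,y_{X'}\rangle\big)+\sum_it'_i\big(1-\langle X'_i,y_X\rangle\big).
$$

All summands are nonnegative, and each $X'_i\notin H_X$ contributes at least $1/(jn)$. So at most $jn\xi^2=\varepsilon j$ of the $X'_i$ lie outside $H_X$. Given a thin $X$, this has probability at most $2^j\beta^{(1-\varepsilon)j}$.

With (5), we get $\tau^2\le2^j\beta^{(1-\varepsilon)j}/\omega$. Since $n-j\le(2-\gamma+\varepsilon)k+2$,

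$$
\tau^2\le\exp\Big(\Big(\frac{2-\gamma+\varepsilon}2-(1-\varepsilon)^3\Big)k\ln k+O_\gamma(k)\Big)\le\exp\Big(-\frac{\gamma}{16}k\ln k+O_\gamma(k)\Big).
$$

Both terms in (4) therefore tend to zero, uniformly in $E$. ∎
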